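# The Majority Threshold in Accordant Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering is $(r,t)$-accordant if at least $r$ predefined groups each have a fraction $t$ of their members in a single cluster. Dhurandhar, Ackerman and Wang introduced this requirement and showed that a $k$-means heuristic finds good solutions on suitably clusterable data. We determine when near-optimal solutions can be found on arbitrary data of fixed dimension $d$, with the number of clusters part of the input. For every fixed $t>1/2$ there is a polynomial-time approximation scheme that respects $k$, $r$ and $t$ exactly. For every fixed $t\le 1/2$ the problem is APX-hard, even on the line. We also determine the rate of this transition. Under Gap-ETH, for small fixed $\epsilon$, the time needed for a $(1+\epsilon)$-approximation of accordant $k$-means on $N$ points is $2^{\Theta(\min\{r,(2t-1)^{-d/2}\})}\operatorname{poly}(N)$, where the second term is infinite for $t\le1/2$. In contrast with ordinary $k$-means, the degree of the polynomial must grow as $\epsilon$ decreases. All results extend to $k$-median and higher powers of the distance.

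## 1 Introduction

Clustering is often applied to individuals in order to make decisions about the groups they belong to. Consider a manufacturer that measures components from many production batches and can recall only whole batches. A cluster of faulty components supports a recall if it contains most of some batch. An equally tight cluster with a few components from every batch does not.

Dhurandhar, Ackerman and Wang [1] formalized this need as *accordant clustering*: minimize the clustering cost, subject to at least $r$ groups each having a fraction $t$ of their members in one cluster. Their algorithm, Akmeans, comes with a recovery guarantee for data that is approximation stable and has large cluster cores. On general data it has no approximation guarantee, since with singleton groups it reduces to Lloyd's method.

This leaves the basic question of whether a near-optimal accordant clustering can be found efficiently without assuming cluster structure. Ordinary $k$-means is APX-hard when both $k$ and the dimension are unbounded [2], so one of them must be restricted. For fixed $k$, general results on constrained clustering apply [3, 4]. We settle the case of fixed dimension.

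The answer depends on whether the required fraction is a majority. If $t\le 1/2$, a group can meet the requirement in two unrelated places. Such choices can encode vertex cover, even on the line, where ordinary clustering is exactly solvable by dynamic programming. If $t>1/2$, any two ways of meeting the requirement share a fraction $2t-1$ of the group. We show that this overlap ties the group to one location and one scale, both of which can be computed in advance.

We first describe an approximation scheme built on this observation and bound its running time. We then show that its exponential dependence on $r$ and $t$ is optimal, and that its polynomial degree must depend on the accuracy. The longer proofs are given in full in the supplementary material after the references.

## 2 Clustering Framework

### 2.1 Formal Framework and Definitions

Fix integers $d,z\ge1$. Constants in $O(\cdot)$ depend only on these. The input is a multiset $X$ of $N\ge 2$ rational points in $\mathbb R^d$, partitioned into nonempty groups $X_1,\dots,X_m$, together with integers $1\le k\le N$ and $1\le r\le m$ and a rational $t\in(0,1]$.

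A *clustering* is a map $o:X\to\mathbb R^d$ with at most $k$ values, called centers. Its cost is $\sum_x\|x-o(x)\|^z$. Thus $z=2$ is $k$-means and $z=1$ is $k$-median. A *quorum* of $X_i$ is a subset of exactly $s_i=\lceil t|X_i|\rceil$ of its points.

**Definition 2.1 ([1]).** A clustering is *$(r,t)$-accordant* if it is constant on some quorum of each of $r$ distinct groups. The least cost of such a clustering is denoted $\mathrm{OPT}$.

Our running times are governed by the parameter
$$
\kappa(r,t)=\begin{cases}\min\{r,(2t-1)^{-d/z}\}&\text{if }t>1/2,\\ r&\text{if }t\le 1/2.\end{cases}
$$
They omit a factor polynomial in the bit length of the input. For odd $z$, square roots are evaluated to polynomially many bits, with negligible error.

**Feasibility:** Since we allow fewer than $k$ clusters, a solution always exists. The $r$ quorums contain fewer than $tN+r$ points. So if $k\le(1-t)N$, a solution can be split into exactly $k$ nonempty clusters without breaking a quorum or increasing the cost.

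**Assignment to given centers:** Write $D(x,C)=\min_{c\in C}\|x-c\|$. The *penalty* of group $i$ is
$$
\pi_i(C)=\min_{c\in C}\ \min_{S\text{ quorum of }X_i}\ \sum_{x\in S}\bigl(\|x-c\|^z-D(x,C)^z\bigr).
$$
The cheapest accordant assignment to $C$ costs
$$
\Phi(C)=\sum_{x\in X}D(x,C)^z+\min_{|I|=r}\sum_{i\in I}\pi_i(C).
$$
It is found by sorting, as in the assignment step of Akmeans, keeping only the best center for each group.

**Lemma 1.** *Every nonempty finite $A\subset\mathbb R^d$ satisfies $\Phi(A)=O\bigl(\mathrm{OPT}+\sum_xD(x,A)^z\bigr)$.*

*Proof.* Take an optimal clustering $o$ and move each center to its nearest point of $A$. The result is accordant. The new distance of $x$ is at most $\|x-o(x)\|+D(o(x),A)\le2\|x-o(x)\|+D(x,A)$. ∎

We repeatedly use the following consequence of the binomial theorem, for $u,w\ge0$ and $0<\eta\le1$:
$$
(u+\eta w)^z\le u^z+2^z\eta\,(u^z+w^z).\tag{1}
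$$

### 2.2 Contrast with Other Frameworks

Unconstrained clustering in fixed dimension has approximation schemes based on shifted quadtrees [5] and on local search [6, 7]. Cohen-Addad, Feldmann and Saulpic [8] achieved time $f(\epsilon)N\operatorname{polylog}N$, and nearly optimal bounds on $f$ are now known [9]. In these problems, each point chooses its center on its own. The same is true of the prize-collecting and outlier variants treated in [8, 9], once the unserved points are fixed.

Must-link constraints [10] do couple the assignments, but they specify the coupled points in advance. For $k$-means with $t=1$ and $r=m$, each group can simply be collapsed to its mean. In general, an accordant algorithm must choose both the groups and their quorums, and these choices depend on the centers.

Two general methods for constrained clustering do apply. The reassignment argument in Lemma 1 is familiar from fair clustering and pairwise constraints [11, 12], and gives a constant factor. The candidate lists of [3, 4], combined with the formula for $\Phi$, give a factor $1+\epsilon$ in time exponential in $k$. To our knowledge, these were the best available worst-case guarantees.

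**What is borrowed?** We use the shifted quadtree of [5]. From [8] we take the idea of inserting the badly cut centers of an approximate solution into the optimum, and Lemma 7 is a version of their exchange argument. Driemel et al. [13] also defer the evaluation of a client to a cell of a suitable size. The new work is to evaluate the penalty of an entire group at one cell. Its members may lie at many scales, and the penalty requires lower as well as upper bounds on their distances to the centers.

## 3 An Approximation Scheme for Accordant Clustering

The algorithm minimizes an upper bound $\Psi$ on $\Phi$ by dynamic programming. Algorithm 1 gives the version for $t>1/2$. Its terms are defined below, and $\eta$ is a small constant multiple of $\epsilon$.

> **Algorithm 1**
> 1. Normalize the data and compute a set $A$ of reference centers (Lemma 2).
> 2. For each group, find $a_i\in A$ and a quorum $T_i$ minimizing $\sum_{x\in T_i}\|x-a_i\|^z$. Write this minimum as $s_i\sigma_i^z$.
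> 3. For every shift of the quadtree, give group $i$ the viewpoint $Q_i=Q(a_i,\sigma_i)$, and minimize $\Psi$ (Lemma 4).
> 4. Take the best center set found and output its cheapest accordant assignment.

### 3.1 Description

We use the fact that unconstrained clustering has a deterministic polynomial-time constant-factor approximation for every fixed $z$ [14].

**Lemma 2.** *In time $\operatorname{poly}(N,1/\eta)$ we can either solve the instance exactly or reduce it, preserving approximation ratios up to $2$, to one with the following properties.*

*(a) $X\subset[0,\Delta-1]^d$, where $\Delta=O(N^2/\eta)$ is a power of two.*

*(b) Some accordant clustering with centers in $\Lambda=\{0,\dots,\Delta-1\}^d$ costs $(1+O(\eta))\mathrm{OPT}$.*

*(c) We know a set $A\subseteq\Lambda$ with $|A|\le k$ and $\sum_xD(x,A)^z=O(\mathrm{OPT})$.*

*Proof.* By [14] and Lemma 1 we obtain an accordant clustering of cost $W=O(\mathrm{OPT})$. If $W=0$, we are done. Otherwise rescale so that $W$, and hence $\mathrm{OPT}$, is $\Theta(N\eta^{-z})$.

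Let $G=\lceil4W^{1/z}\rceil+1$. In each coordinate, shrink every gap longer than $G$ between consecutive data values to length $G$. In either instance, a cluster of cost at most $2W$ has diameter less than $G$. It therefore crosses no altered gap, and is merely translated in the other instance. So clusterings of cost at most $2W$ transfer in both directions at the same cost. A translation now gives (a).

Projecting centers onto the cube and rounding them to $\Lambda$ increases each distance by at most $\sqrt d$. By (1) with $w=\sqrt d/\eta$, this adds $O(\eta)\mathrm{OPT}$ to any cost that is $O(\mathrm{OPT})$. This gives (b). Running [14] again and rounding gives (c). ∎

**Cells.** A *shift* is a vector $v\in\Lambda$. The root cell is $\{0,\dots,2\Delta-1\}^d-v$, which contains $\Lambda$. Each cell of side greater than $1$ is split into $2^d$ children of half the side. Cells of side $1$ are single lattice points.

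Let $\gamma\in(0,1]$ be a parameter. Algorithm 1 uses $\gamma=2t-1$. Put
$$
\lambda=\frac{4d}{\eta},\qquad
\Gamma=\frac{4\gamma^{-1/z}}{\eta},\qquad
h=\Bigl\lceil\log_2\frac{\sqrt d\,\lambda}{\eta}\Bigr\rceil,\qquad
H=\Bigl\lceil\log_2\frac{2\sqrt d\,\lambda\Gamma}{\eta}\Bigr\rceil .
$$
For $a\in A$ and $\sigma\ge0$, let $Q(a,\sigma)$ be the smallest cell containing $a$ whose side is at least $\lambda\Gamma\sigma$. If there is none, take the root. In particular, $Q(a,0)=\{a\}$.

**Views.** Let $C$ be a nonempty subset of the root. Its *depth-$j$ sketch* in a cell of side $2^\ell$ is the set of subcells of side $\max\{1,2^{\ell-j}\}$ that meet $C$. Each of these has diameter at most $\sqrt d\,2^{\ell-j}$. The *view* of $C$ from a cell $Q$ has two parts:

- The *inner part* is the depth-$H$ sketch in $Q$.
- The *outer part* contains, for each proper ancestor of $Q$, the cells of its depth-$h$ sketch that lie outside its child containing $Q$.

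A view is thus a family of disjoint cells that covers $C$, and each of them contains a center. Only the inner part has a precision that depends on $\gamma$. Using this precision at every ancestor would put $\gamma^{-d/z}$ in the exponent of $N$.

**Estimated cost.** Let $\operatorname{far}(x,R)$ be the largest distance from $x$ to a point of the cell $R$. Let $\operatorname{near}(x,\mathcal V)$ be the distance from $x$ to the union of the cells of the view $\mathcal V$.

For a point $x$, let $a_x$ be its nearest point of $A$. With $\mathcal V$ the view from $\{a_x\}$, set
$$
U_x=\min_{R\in\mathcal V}\operatorname{far}(x,R)^z .
$$
For a group $i$, let $\mathcal V$ be the view from a cell $Q_i$, called its *viewpoint*, and set
$$
P_i=\min_{R\in\mathcal V}\ \min_{S\text{ quorum of }X_i}\ \sum_{x\in S}\bigl(\operatorname{far}(x,R)^z-\operatorname{near}(x,\mathcal V)^z\bigr).
$$
For a set $I$ of $r$ groups, define $\Psi(C,I)=\sum_xU_x+\sum_{i\in I}P_i$.

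### 3.2 Correctness and Time Complexity

**Lemma 3.** *For every shift and all viewpoints, $\Phi(C)\le\Psi(C,I)$.*

*Proof.* Every cell $R$ of a view contains a center $c$, and $\|x-c\|\le\operatorname{far}(x,R)$ for all $x$. The view covers $C$, so $\operatorname{near}(x,\mathcal V)\le D(x,C)$. Hence $U_x\ge D(x,C)^z$ and $P_i\ge\pi_i(C)$. ∎

**Lemma 4.** *Fix a shift.*

*(a) For given viewpoints, $\Psi$ can be minimized over $1\le|C|\le k$ and $|I|=r$ in time $2^{O(2^{dH})}(N/\eta)^{O(2^{dh})}$.*

*(b) With an additional factor $2^{O(r)}$, it can also be minimized over the viewpoints.*

*Proof.* (a) Charge $U_x$ to the cell $\{a_x\}$, and charge $P_i$ to $Q_i$ if $i\in I$. A state consists of a cell $Q$, a candidate view $\mathcal V$ from $Q$, and integers $k'\le k$ and $r'\le r$. Its value is the least total charge to $Q$ and its descendants. The minimum is over sets of $k'$ centers in $Q$ that produce the inner part of $\mathcal V$, and over sets of $r'$ groups whose viewpoints are contained in $Q$. This is well defined, because those centers and the outer part of $\mathcal V$ determine the view from every descendant. Infeasible states, and estimates from an empty view, have value $+\infty$.

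At a leaf, the inner part determines $k'$. We pay for the points charged there and for the $r'$ cheapest groups with that viewpoint.

At any other cell, enumerate the depth-$H$ sketches of the children. They determine the depth-$H$ and depth-$h$ sketches in $Q$. Discard the choices that disagree with the inner part of $\mathcal V$. Each remaining choice determines the view from every child. Distribute $k'$ among the children, and distribute $r'$ among the children and $Q$ itself, where we select the cheapest groups. Take the minimum total. Every group has a single viewpoint, so none is selected twice.

The answer is the best root state with $1\le k'\le k$ and $r'=r$. There are $O(\Delta^d)$ cells, and each has at most $2^{2^{dH}+2^{dh}\log_2(2\Delta)}$ candidate views. Each state takes time $2^{2^{d(H+1)}}(N/\eta)^{O(1)}$ times a polynomial in the size of the view.

(b) We use color coding [15]. By [16], in time $2^{O(r)}\operatorname{poly}(m)$ one can construct a family of $r$-colorings of the groups such that every set of $r$ groups receives distinct colors under one of them. For each coloring, run the same program with $r'$ replaced by a set of colors. This set is partitioned among $Q$ and its children. For each color assigned to $Q$, select the group of that color with the least estimate in the view from $Q$. The selected groups are distinct, and every choice of $I$ and viewpoints is considered under some coloring. ∎

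## 4 Approximation Guarantees

The following guarantee makes no assumption about cluster structure, group sizes or the number of groups.

**Theorem 1.** *For every $\epsilon\in(0,1)$, an $(r,t)$-accordant clustering with at most $k$ centers and cost at most $(1+\epsilon)\mathrm{OPT}$ can be computed deterministically in time*
$$
2^{O(\epsilon^{-3d}\kappa(r,t))}\,N^{O(\epsilon^{-2d})}.
$$

The proof is in Supplement A. Its main step compares the precomputed quorum $T_i$ with the unknown optimal quorum. Because they overlap, there are only two possibilities. Either the optimal quorum's center is within $O(\gamma^{-1/z}\sigma_i/\eta)$ of $a_i$, where the inner view usually locates it accurately. Or the optimal quorum is so expensive that the penalty for using $T_i$ instead is negligible in comparison.

**Corollary 1.** *In fixed dimension, accordant $k$-means and $k$-median have polynomial-time approximation schemes for every fixed $t>1/2$. The same holds whenever $2t-1=\Omega((\log N)^{-z/d})$, and for all $t$ when $r=O(\log N)$.*

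## 5 Limits of Approximation

In *Gap-3SAT* we are given a formula with $n$ clauses, each on three distinct variables, in which every variable occurs in at least one and at most $B$ clauses. We must distinguish satisfiable formulas from those in which every assignment falsifies at least $\beta n$ clauses.

For suitable absolute constants $B$ and $\beta\in(0,1)$, this problem is NP-hard [17, 18]. The Gap Exponential Time Hypothesis (Gap-ETH) [19, 20], with the linear-size degree reduction of [18], gives $B$, $\beta$ and $c>0$ for which it cannot be solved in time $O(2^{cn})$. Our reductions work for any fixed $B$ and $\beta$.

The first reduction applies to every pair $(r,t)$ for which $\kappa$ is large.

**Theorem 2.** *There are an absolute constant $\epsilon_0>0$ and a constant $c_0=c_0(d,z)$ with the following property. Given a Gap-3SAT formula with $n$ clauses and any $r,t$ with $\kappa(r,t)\ge c_0n$, one can construct in time $\operatorname{poly}(r,1/t)$ an instance in $\mathbb R^d$ with these parameters, such that any $(1+\epsilon_0)$-approximate solution decides the formula.*

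**Corollary 2.** *For every fixed $t\le1/2$, approximation within $1+\epsilon_0$ is NP-hard on the line. Under Gap-ETH, in every fixed dimension, no algorithm achieves this factor in time $2^{o(\kappa(r,t))}\operatorname{poly}(N)$, even on instances with $t>1/2$.*

*Proof.* Take $r=\lceil c_0n\rceil$. For the second claim, also take $2t-1=1/\lceil(c_0n)^{z/d}\rceil$, so that both terms of $\kappa$ are $\Theta(n)$. ∎

Even above the threshold, the accordant problem is harder than the unconstrained one.

**Theorem 3.** *Fix $d\ge1$ and $t\in(1/2,1]$. Accordant clustering in $\mathbb R^d$ is NP-hard, and has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$. Under Gap-ETH, it has no approximation scheme with running time $f(\epsilon)N^{o(\epsilon^{-d/z})}$, for any function $f$.*

Theorems 2 and 3 are proved in Supplements B and C.

## 6 Discussion

Assuming $\mathrm P\ne\mathrm{NP}$, accordant clustering with fixed $d$ and $t$ has a polynomial-time approximation scheme exactly when $t>1/2$. Under Gap-ETH, the exponent $\kappa(r,t)$ is optimal up to a constant factor for small fixed $\epsilon$. For fixed $t>1/2$, the best possible degree of the polynomial is $\epsilon^{-\Theta(d)}$.

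The values $t=0.75$ and $t=0.8$ chosen with domain experts in [1] lie on the tractable side. However, our scheme is a worst-case result with large constants, and we do not propose it as a practical replacement for Akmeans. It remains open to close the gap between the degrees $\epsilon^{-d/z}$ and $\epsilon^{-2d}$, and to find the best constant factor achievable for $t\le1/2$.

## References

[1] A. Dhurandhar, M. Ackerman, X. Wang. Uncovering group level insights with accordant clustering. SDM 2017. arXiv:1704.02378.

[2] P. Awasthi, M. Charikar, R. Krishnaswamy, A. K. Sinop. The hardness of approximation of Euclidean $k$-means. SoCG 2015.

[3] H. Ding, J. Xu. A unified framework for clustering constrained data without locality property. SODA 2015. arXiv:1810.01049.

[4] A. Bhattacharya, R. Jaiswal, A. Kumar. Faster algorithms for the constrained $k$-means problem. Theory Comput. Syst., 2018.

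[5] S. Arora, P. Raghavan, S. Rao. Approximation schemes for Euclidean $k$-medians and related problems. STOC 1998.

[6] Z. Friggstad, M. Rezapour, M. R. Salavatipour. Local search yields a PTAS for $k$-means in doubling metrics. SIAM J. Comput., 2019.

[7] V. Cohen-Addad, P. N. Klein, C. Mathieu. Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. SIAM J. Comput., 2019.

[8] V. Cohen-Addad, A. E. Feldmann, D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. J. ACM, 2021.

[9] V. Cohen-Addad, Karthik C. S., D. Saulpic, C. Schwiegelshohn. Almost-optimal upper and lower bounds for clustering in low dimensional Euclidean spaces. arXiv:2603.09846, 2026.

[10] K. Wagstaff, C. Cardie, S. Rogers, S. Schrödl. Constrained $k$-means clustering with background knowledge. ICML 2001.

[11] S. Bera, D. Chakrabarty, N. Flores, M. Negahbani. Fair algorithms for clustering. NeurIPS 2019.

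[12] B. Brubach, D. Chakrabarti, J. P. Dickerson, A. Srinivasan, L. Tsepenekas. Fairness, semi-supervised learning, and more: a general framework for clustering with stochastic pairwise constraints. arXiv:2103.02013, 2021.

[13] A. Driemel, J. Höckendorff, I. Psarros, C. Sohler, D. Yue. Near linear time approximation schemes for clustering of partially doubling metrics. arXiv:2603.24336, 2026.

[14] A. Gupta, K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.

[15] N. Alon, R. Yuster, U. Zwick. Color-coding. J. ACM, 1995.

[16] M. Naor, L. J. Schulman, A. Srinivasan. Splitters and near-optimal derandomization. FOCS 1995.

[17] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. J. ACM, 1998.

[18] C. H. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. J. Comput. Syst. Sci., 1991.

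[19] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

[20] P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP 2017.

# Supplementary Material

## A Proof of Theorem 1

All probabilities are over a uniformly random shift. The algorithm tries every shift, so it suffices to exhibit a solution for which the expectation of $\Psi$ is small.

### A.1 Accuracy of views

For $a\in A$ and a point $y$ of the root, let $\operatorname{sep}(a,y)$ be the side of the smallest cell containing both. Call a pair $(a,\rho)$ *badly cut* if some $y\ne a$ in the root has $\|y-a\|\le\rho$ and $\operatorname{sep}(a,y)>\lambda\rho$.

**Lemma 5.** *A fixed pair $(a,\rho)$ is badly cut with probability at most $\eta$.*

*Proof.* If $\rho<1$, there is no such $y$. Otherwise let $2^\ell$ be the largest power of two not exceeding $\lambda\rho$. If $2^\ell\ge2\Delta$, the event is impossible. If $2^\ell\le\Delta$, the position of $a$ within its cell of side $2^\ell$ is uniform. The event requires some coordinate of this position to be among the first or last $\lfloor\rho\rfloor$ values. This has probability at most $2d\rho/2^\ell\le4d/\lambda=\eta$. ∎

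For $\sigma,\rho\ge0$, define
$$
w_\sigma(\rho)=\begin{cases}\sigma&\text{if }\rho\le\Gamma\sigma,\\ \rho&\text{otherwise.}\end{cases}
$$
Since $\Gamma\ge1$, we have $\sigma\le w_\sigma(\rho)\le\sigma+\rho$.

**Lemma 6.** *Suppose $(a,\rho)$ is not badly cut. In any view from $Q(a,\sigma)$, every cell containing a point within distance $\rho$ of $a$ has diameter at most $\eta\,w_\sigma(\rho)$.*

*Proof.* Let $Q=Q(a,\sigma)$, and let $R$ be a cell of the view containing such a point $y$.

Suppose $R\subseteq Q$. Either $Q$ is a single point or its side is less than $2\lambda\Gamma\sigma$. In both cases, $\operatorname{diam}R\le\sqrt d\,2^{-H}\cdot2\lambda\Gamma\sigma\le\eta\sigma$.

Otherwise $y\notin Q$, so $Q$ is not the root and $\lambda\Gamma\sigma<\operatorname{sep}(a,y)\le\lambda\rho$. Hence $w_\sigma(\rho)=\rho$. The cell $R$ belongs to the depth-$h$ sketch in the smallest cell containing $a$ and $y$. Thus $\operatorname{diam}R\le\sqrt d\,2^{-h}\lambda\rho\le\eta\rho$. ∎

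### A.2 A comparison solution

Fix a clustering $o$ as in Lemma 2(b). List its centers as $O=\{o_1,\dots,o_k\}$, with repetitions if necessary. Put
$$
b_x=\|x-o(x)\|+D(x,A),\qquad\text{so that}\qquad\sum_xb_x^z=O(\mathrm{OPT}).
$$
These objects do not depend on the shift. Call $a\in A$ *bad* if $(a,3D(a,O))$ is badly cut.

**Lemma 7.** *There is a set $C\subseteq\Lambda$ of at most $k$ centers, depending on the shift, such that:*

*(a) $C$ contains every bad $a\in A$;*

*(b) each $o_j$ belongs to $C$ with probability at least $1-\eta$;*

*(c) $D(o_j,C)\le2D(o_j,A)$ for all $j$, and $D(a,C)\le3D(a,O)$ for all $a\in A$.*

*Proof.* Let $\alpha(j)$ be a point of $A$ nearest to $o_j$. For each $a$ in the image of $\alpha$, let $\psi(a)$ be an index $j\in\alpha^{-1}(a)$ minimizing $\|o_j-a\|$. These indices are distinct. Since $|A|\le k$, we can extend $\psi$ to a fixed injection $A\to\{1,\dots,k\}$.

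Obtain $C$ from the list by replacing $o_{\psi(a)}$ with $a$ for every bad $a$. Then (a) holds, and (b) follows from injectivity and Lemma 5.

For (c), let $a=\alpha(j)$. The set $C$ contains $a$ or $o_{\psi(a)}$, and both are within $2\|o_j-a\|$ of $o_j$. Finally, for any $a\in A$, take $o_j$ nearest to $a$. Then $D(a,C)\le\|a-o_j\|+2D(o_j,A)\le3D(a,O)$. ∎

From now on $C$ denotes this set. Let $o'(x)$ be a point of $C$ nearest to $o(x)$. Since $D(o(x),A)\le b_x$, Lemma 7 gives
$$
D(x,C)\le\|x-o'(x)\|\le3b_x,\qquad
\mathbb E\|x-o'(x)\|^z\le\|x-o(x)\|^z+\eta(3b_x)^z.\tag{2}
$$

### A.3 Errors for individual points

**Lemma 8.** *Fix $a\in A$ and $\sigma\ge0$, and let $\mathcal V$ be the view of $C$ from $Q(a,\sigma)$.*

*(a) For every shift there is a cell $R_a\in\mathcal V$ such that, for all $x\in X$,*
$$\operatorname{far}(x,R_a)\le D(x,C)+5\|x-a\|+\eta(\sigma+3b_x).$$

*(b) Let $e_x=D(x,C)^z-\operatorname{near}(x,\mathcal V)^z\ge0$ and $\rho_x=\|x-a\|+3b_x$. Then*
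$$\mathbb E\,e_x=O(\eta)\bigl(b_x^z+w_\sigma(\rho_x)^z\bigr).$$

*(c) $\mathbb E\bigl[U_x-D(x,C)^z\bigr]=O(\eta)\,b_x^z$ for all $x\in X$.*

*Proof.* (a) Let $R_a$ contain a center nearest to $a$. If $a$ is bad, this center is $a$ itself, and we apply Lemma 6 with $\rho=0$. Otherwise we apply it with $\rho=3D(a,O)$, using Lemma 7(c). In both cases,
$$
\operatorname{far}(x,R_a)\le\|x-a\|+D(a,C)+\eta\bigl(\sigma+3D(a,O)\bigr).
$$
Now use $D(a,C)\le\|x-a\|+D(x,C)$ and $D(a,O)\le\|x-a\|+b_x$.

(b) By (2), $\operatorname{near}(x,\mathcal V)\le3b_x$. So the cell attaining this distance contains a point within $\rho_x$ of $a$. It also contains a center. If $(a,\rho_x)$ is not badly cut, Lemma 6 gives
$$
D(x,C)\le\operatorname{near}(x,\mathcal V)+\eta\,w_\sigma(\rho_x),
$$
and (1) gives the required bound on $e_x$. The remaining event has probability at most $\eta$, and always $e_x\le(3b_x)^z$.

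(c) Take $a=a_x$ and $\sigma=0$. The center of $C$ nearest to $x$ is within $4b_x$ of $a_x$. If $(a_x,4b_x)$ is not badly cut, then $U_x\le(D(x,C)+4\eta b_x)^z$, and we apply (1). The remaining event has probability at most $\eta$, and always $U_x=O(b_x^z)$ by (a). ∎

### A.4 Errors for groups

Let $I^*$ be a set of $r$ groups witnessing that $o$ is accordant. For $i\in I^*$, let $S_i^*$ be a quorum on which $o$ takes the constant value $o_i^*$. Define
$$
W_i=\sum_{x\in X_i}b_x^z,\qquad
Y_i=\sum_{x\in X_i}\bigl(\|x-o'(x)\|^z-D(x,C)^z\bigr).
$$
Every term of $Y_i$ is nonnegative.

**Lemma 9.** *Let $i\in I^*$. Fix $a\in A$ and a quorum $T$ of $X_i$, independently of the shift, and define $\sigma$ by $s_i\sigma^z=\sum_{x\in T}\|x-a\|^z$. Suppose that*
$$
|T\cap S_i^*|\ge\gamma s_i\qquad\text{and}\qquad s_i\sigma^z\le2^zW_i.\tag{3}
$$
*Then, with viewpoint $Q(a,\sigma)$, we have $\mathbb E\,P_i\le\mathbb E\,Y_i+O(\eta)W_i$.*

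*Proof.* Write $s,S^*,o^*$ for $s_i,S_i^*,o_i^*$. Choosing $(R_a,T)$ in the definition of $P_i$, and using Lemma 8(a), (2) and (3), shows that $P_i=O(W_i)$ for every shift.

*Case 1: $\|a-o^*\|\le\Gamma\sigma/2$.* With probability at least $1-2\eta$, we have $o^*\in C$ and $(a,\Gamma\sigma)$ is not badly cut. On this event, the cell of the view containing $o^*$ has diameter at most $\eta\sigma$, and $o'(x)=o^*$ on $S^*$. Choosing this cell and the quorum $S^*$ gives
$$
P_i\le\sum_{x\in S^*}\Bigl((\|x-o^*\|+\eta\sigma)^z-D(x,C)^z+e_x\Bigr)
\le Y_i+O(\eta)W_i+\sum_{x\in S^*}e_x,
$$
by (1) and (3). The complementary event contributes $O(\eta)W_i$ to $\mathbb E\,P_i$.

It remains to bound the last sum. For $x\in S^*$ we have $\rho_x\le\Gamma\sigma/2+4b_x$. If $\rho_x>\Gamma\sigma$, this implies $\rho_x\le8b_x$. Hence $w_\sigma(\rho_x)\le\sigma+8b_x$ in all cases. Lemma 8(b) and (3) now give $\sum_{x\in S^*}\mathbb E\,e_x=O(\eta)W_i$.

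*Case 2: $\|a-o^*\|>\Gamma\sigma/2$.* Define $\theta$ by $s\theta^z=\sum_{x\in S^*}\|x-o^*\|^z$, so that $s\theta^z\le W_i$. Every $x\in T\cap S^*$ satisfies $\|a-o^*\|\le\|x-a\|+\|x-o^*\|$. Minkowski's inequality over this intersection gives
$$
\gamma^{1/z}\|a-o^*\|\le\sigma+\theta.
$$
By the definition of $\Gamma$, the left side exceeds $2\sigma/\eta$. Thus $\sigma\le\eta\theta$, and
$$
\sum_{x\in T}\bigl(\|x-a\|/\eta\bigr)^z\le W_i.\tag{4}
$$
Choosing $(R_a,T)$ gives
$$
P_i\le\sum_{x\in T}\bigl(\operatorname{far}(x,R_a)^z-D(x,C)^z\bigr)+\sum_{x\in T}e_x.
$$
For the first sum, apply Lemma 8(a) and then (1) with $w=5\|x-a\|/\eta+\sigma+3b_x$. By (2), (3) and (4), this sum is $O(\eta)W_i$. For the second, use $w_\sigma(\rho_x)\le\sigma+\|x-a\|+3b_x$. By Lemma 8(b) and (3), its expectation is $O(\eta)W_i$. Since $Y_i\ge0$, the claim follows. ∎

### A.5 Completing the proof

For $i\in I^*$, let $a_i^*$ be a point of $A$ nearest to $o_i^*$. Every $x\in S_i^*$ satisfies $\|x-a_i^*\|\le\|x-o_i^*\|+D(o_i^*,A)\le2b_x$. Hence
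$$
\sum_{x\in S_i^*}\|x-a_i^*\|^z\le2^zW_i.\tag{5}
$$
We can meet condition (3) in two ways.

- **For $t>1/2$,** run Algorithm 1 with $\gamma=2t-1$. Any two quorums of $X_i$ share at least $2s_i-|X_i|\ge\gamma|X_i|\ge\gamma s_i$ points. The pair $(a_i,T_i)$ is a minimizer, so (5) gives the second part of (3).
- **For arbitrary $t$,** set $\gamma=1$ and minimize over viewpoints as well, using Lemma 4(b). The pair $(a_i^*,S_i^*)$ satisfies (3), and its viewpoint is among those considered.

In either case, Lemmas 8(c) and 9 and inequality (2) give
$$
\begin{aligned}
\mathbb E\,\Psi(C,I^*)
&\le\mathbb E\Bigl[\sum_xD(x,C)^z+\sum_{i\in I^*}Y_i\Bigr]+O(\eta)\sum_xb_x^z\\
&\le\mathbb E\sum_x\|x-o'(x)\|^z+O(\eta)\mathrm{OPT}
\ \le\ (1+O(\eta))\,\mathrm{OPT}.
\end{aligned}
$$
The hidden constants do not depend on $\gamma$. Some shift achieves this bound. By Lemma 3, the output therefore costs at most $(1+\epsilon)\mathrm{OPT}$ when $\eta$ is a small enough constant multiple of $\epsilon$.

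There are $\Delta^d$ shifts, and $2^h=O(\epsilon^{-2})$ and $2^H=O(\epsilon^{-3}\gamma^{-1/z})$. By Lemma 4, the two versions take time
$$
2^{O(\epsilon^{-3d}(2t-1)^{-d/z})}N^{O(\epsilon^{-2d})}
\qquad\text{and}\qquad
2^{O(r+\epsilon^{-3d})}N^{O(\epsilon^{-2d})}.
$$
Running the version that corresponds to $\kappa(r,t)$ proves Theorem 1. ∎

## B Proof of Theorem 2

In both reductions, a *site* is a location holding data points, and $\mathbf e$ is the first unit vector. A *remote site* is placed so far from all other sites that any cluster mixing its points with points elsewhere costs more than the lower bound being proved. Coordinates of polynomial bit length suffice.

**The graph.** We start with the standard reduction to vertex cover. Create a triangle of literal occurrences for each clause, and join contradictory occurrences. The resulting graph $(V,E)$ has $3n$ vertices, all of degree less than $B'=B+2$. If the formula is satisfiable, there is a vertex cover of size $2n$. In the negative case, every vertex cover has size at least $2n+\beta n$.

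**The instance.** Assign to the vertices distinct points $y_v\in4\mathbb Z^d$ within a cube of side $O(n^{1/d})$. Vertex $v$ has two sites, $y_v$ and $y_v+\mathbf e$. Set $q=1$ if $t\le1/2$, and $q=\lceil(c_0n)^{z/d}\rceil$ otherwise. Create the following groups.

1. For each edge, create a group with $q$ points at each of the four sites of its endpoints. If $t\le1/2$, add to it one point at each of $\lfloor2/t\rfloor-4$ remote sites, so that its quorum size is $2$.
2. For each site of each vertex $v$, create a group of $q(B'-\deg v)$ points at that site. Every vertex site now holds exactly $qB'$ points.
3. Add singleton groups at one further remote site until there are exactly $r$ groups. This is possible for large $c_0$, since $r\ge c_0n$.

Let $k$ be $4n$ plus the number of remote sites. Since $r=m$, every group needs a quorum in one cluster. Put $\mu=2^{1-z}\le1$. By convexity, two points at distance at least $1$ that share a center pay at least $\mu$ together.

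**Satisfiable case.** Take a vertex cover of size $2n$. Give each vertex in the cover one center, midway between its sites. Give every other site its own center. This uses $k$ centers and costs $2nB'q\mu$. Every edge group has $2q$ points in one cluster, so the clustering is accordant if $t\le1/2$.

If $t>1/2$, then $2t-1\le(c_0n)^{-z/d}$. Each edge group falls short of a quorum by at most
$$
2q(2t-1)+1\le3q(c_0n)^{-z/d}
$$
points. Reassign that many points from its other endpoint, at cost $O(n^{z/d})$ each. The total increase is $O(c_0^{-z/d})\,qn$, which is at most $\beta nq\mu/2$ for large $c_0$. In both cases,
$$
\mathrm{OPT}\le(2B'+\beta/2)\,nq\mu.\tag{6}
$$

**Negative case.** We show that every accordant clustering costs at least $(2B'+\beta)nq\mu$. We may assume that remote sites have clusters of their own, so at most $4n$ centers serve vertex sites. Consider only these centers.

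The *zone* of $v$ is the open ball of radius $2$ around $y_v$. Zones are disjoint, and a center outside the zone is at distance at least $1$ from both sites of $v$. Let $V_0$ and $V_1$ be the sets of vertices whose zones contain no center and exactly one center, respectively. Counting centers gives
$$
p:=2|V_0|+|V_1|\ge2n.
$$

The points at a vertex of $V_0$ pay at least $2qB'\mu$. At a vertex of $V_1$, form $qB'$ pairs with one point from each site. Each pair either shares a center or uses a center outside the zone. So these points pay at least $qB'\mu$.

Let $u$ be the number of edges with no endpoint in $V_0\cup V_1$. The group of such an edge has at least $2q$ points in one cluster, and at most $q$ of them are at any one site. Sort $2q$ of them by site and pair the $j$th with the $(j+q)$th. Each pair lies on two distinct sites, so the group pays at least $q\mu$. None of these points was counted earlier.

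Adding one endpoint of each such edge to $V_0\cup V_1$ gives a vertex cover. Hence $p+u\ge2n+\beta n$, and the cost is at least
$$
q\mu(B'p+u)=q\mu\bigl((B'-1)p+(p+u)\bigr)\ge(2B'+\beta)\,nq\mu.
$$
Comparing with (6) proves the theorem with $\epsilon_0=\beta/(6B')$. ∎

## C Proof of Theorem 3

Here the difficulty comes from choosing which groups to make accordant. We place $K^d$ variables at each of many geometric scales, where $K\ge1$ is an integer parameter. Multiplicities compensate for the scales.

Set $\mu=(4d)^{-z}$ and $\nu=\mu\beta/(48+36z)$. Choose a rational constant $\xi\in(0,1/4]$ with $\nu(2\xi)^{-z}\ge14B$, and put $\omega=(\xi/K)^z$.

**Sites.** The formula has $n'\le3n$ variables. Assign to them distinct points
$$
y=4^jp,\qquad p\in\{K,\dots,2K-1\}^d,\quad 0\le j<\lceil n'/K^d\rceil.
$$
The variable at $y$ has a *false site* $y$ and a *true site* $y+\xi4^j\mathbf e$. Both have norm between $4^jK$ and $2d\,4^jK$.

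Its *zone* is the open ball of radius $4^j/2$ around $y$. The zones are disjoint: for equal $j$ this follows from the spacing, and for different $j$ their first coordinates lie in disjoint intervals. Every point of a zone has norm greater than $1/2$. A center outside a zone is at distance at least $4^j/4$ from both of its sites.

**Groups.** Let $Z$ be the least integer with $\|y\|^z\le\nu\omega Z$ for all these sites $y$. Let $M=\lceil19nZ/(\nu\omega)^z\rceil$. A *load* at a site $y$ consists of $\lceil Z/\|y\|^z\rceil$ points there. Serving a load from the origin costs between $Z$ and $(1+\nu\omega)Z$. We also use one remote site.

1. For each clause and each of its seven satisfying assignments, create a *clause group*. It has $M$ points at the origin and a load at each of the three sites specified by the assignment. If this makes $s$ points, add $\lfloor s/t\rfloor-s$ remote points. The quorum size is then $s$. Since $t>1/2$, the group has fewer than $s$ remote points.
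2. At the false site $y$ of each variable, place $\lceil\nu Z/\|y\|^z\rceil\le2\nu Z/\|y\|^z$ *markers*. All the markers, together with equally many remote points, form one more group.

Set $k=n'+2$ and $r=6n$. The number of points is
$$
N=2^{O(n/K^d)}\operatorname{poly}(n,K),\tag{7}
$$
and the instance can be built in time polynomial in this bound.

**Satisfiable case.** Open centers at the origin, at the remote site, and at the sites of a satisfying assignment. Exactly $6n$ clause groups disagree with this assignment. Send all their non-remote points to the origin, which makes them accordant. The other $n$ clause groups are served at no cost. The markers of each variable pay at most $2\nu\omega Z$. Thus
$$
\mathrm{OPT}\le18n(1+\nu\omega)Z+6n\nu\omega Z=(18+24\nu\omega)\,nZ.\tag{8}
$$

**Negative case.** We show that every accordant clustering costs at least
$$
(18-18z\nu\omega+\mu\beta\omega)\,nZ.\tag{9}
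$$
This is less than $19nZ$, so we may assume that the cost is below $19nZ$ and that no cluster mixes remote and non-remote points. Then the marker group is not accordant, since each of its quorums contains points of both kinds.

Fix $6n$ accordant clause groups, and call the other $n$ clause groups *free*. In each of the fixed groups, all non-remote points share a center $c$. The $M$ points at the origin force $\|c\|\le\nu\omega$. All variable sites have norm at least $1$, so the fixed groups together pay at least
$$
18nZ(1-\nu\omega)^z\ge(18-18z\nu\omega)\,nZ.
$$
It remains to show that the markers and the free groups pay at least $\beta n\mu\omega Z$.

Consider only the centers that serve non-remote points. There are at most $n'+1$ of them, and one is within $\nu\omega<1/2$ of the origin. So at most $n'$ lie in zones. If $n_0$ zones contain no center, then at most $n_0$ contain two or more. The markers in an empty zone at scale $j$ pay at least
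$$
\frac{\nu Z}{(2d\,4^jK)^z}\Bigl(\frac{4^j}{4}\Bigr)^z=\nu(2\xi)^{-z}\mu\omega Z\ge14B\mu\omega Z.
$$

For each zone with exactly one center, give its variable the truth value of the nearer site, breaking ties arbitrarily. The other site is at distance at least $\xi4^j/2$ from every center under consideration. So a load there pays at least
$$
\frac{Z}{(2d\,4^jK)^z}\Bigl(\frac{\xi4^j}{2}\Bigr)^z=\mu\omega Z.
$$
Assign the remaining variables arbitrarily.

Clause groups that agree with this assignment belong to distinct satisfied clauses. There are at most $(1-\beta)n$ of them, so at least $\beta n$ free groups disagree with it. Each variable occurs in at most $7B$ clause groups. Hence at most $14Bn_0$ of the disagreeing free groups involve a zone that does not have exactly one center. Each of the others pays at least $\mu\omega Z$. Adding the markers in the $n_0$ empty zones gives a total of at least $\beta n\mu\omega Z$. This proves (9).

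**Conclusion.** By the choice of $\nu$, the bound (9) exceeds (8) by $\mu\beta\omega nZ/2$, and both are below $19nZ$. So a $(1+\epsilon_K)$-approximation decides the formula, where
$$
\epsilon_K=\mu\beta\omega/40=\Theta(K^{-z}).
$$
For $K=n$, the reduction is polynomial by (7), and $1/\epsilon_K$ is polynomial as well. This proves NP-hardness and excludes a fully polynomial scheme unless $\mathrm P=\mathrm{NP}$.

Finally, suppose a scheme runs in time $f(\epsilon)N^{g(\epsilon)}$ with $g(\epsilon)=o(\epsilon^{-d/z})$. For constant $K$, it decides Gap-3SAT in time
$$
2^{O((1+g(\epsilon_K))\,n/K^d)}\operatorname{poly}(n).
$$
Since $g(\epsilon_K)=o(K^d)$, a sufficiently large constant $K$ contradicts Gap-ETH. ∎
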